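# Randomized Strategyproof Facility Location on Discrete Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filimonov and Meir proved that a deterministic, onto and strategyproof mechanism on a discrete tree keeps the facility within one step of the subtree spanned by the agents. We ask what becomes of "one step" when the mechanism may randomize. Our mechanisms are unanimous and strategyproof in the sense of stochastic dominance, and agents rank vertices by distance. We prove that staying within $m\ge1$ steps of the interior of the spanned subtree, or at an agent, is equivalent to trajectory containment up to $m$ steps, and we characterize the mechanisms with $m=1$. With at least two agents, all mechanisms obey a given $m$ exactly when the tree has no tripod whose three legs are longer than $m$. For two agents, or any larger number located on one path, the worst expected distance from the spanned subtree is between $\Omega(\sigma)$ and $O(\sigma\log(2+\sigma))$. Here $\sigma$ measures the average depth of the side branches along a path.

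## 1 Introduction

A facility location mechanism collects the locations of $n$ agents and selects a site for one public facility. Every agent wants the facility close to her. The mechanism is strategyproof (SP) if she never gains by reporting a false location.

On the real line, the deterministic onto SP mechanisms are the generalized medians [1, 2]. Schummer and Vohra [3] extended this result to continuous trees. There the facility lies in the subtree spanned by the agents, and when one agent moves, the facility moves only along her trajectory.

On discrete lines and trees, trajectory containment holds only up to one step [4, 5]. Filimonov and Meir [5] proved that on a discrete tree the facility is at most one step from the spanned subtree, a property they call *tree Pareto*. From it they derived *almost trajectory containment*, and then a characterization.

Do these two properties survive randomization? One might expect so under the demanding notion of Gibbard [6], in which truth-telling must stochastically dominate every lie. Indeed, when all single-peaked preferences are allowed on a finite line, this notion yields only mixtures of deterministic unanimous rules [7].

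For distance preferences on discrete trees the answer is negative, for a simple reason. Suppose that $x,y,z$ are at equal distances from one another. From any vertex of the tree, two of the three are tied for farthest. Thus, if agents at $x$ and $y$ receive the uniform lottery on $x,y,z$, neither gains by replacing the triangle with another one. Yet $z$ is far from the path between them. We determine how much of this behavior a given tree allows.

### 1.1 Structure and Contribution

Section 3 gives the model. In Section 4 we show that for unanimous SP mechanisms the two properties above are equivalent, for every amount of slack $m\ge1$. We then characterize the randomized SP mechanisms that are tree Pareto. This class contains all the mechanisms of [5], and it can be larger than their convex hull.

Section 5 determines the slack that a given tree requires, for every $n\ge2$. One step suffices exactly on caterpillars. We also identify the trees on which the *expected* distance from the spanned subtree is bounded, when the agents lie on a common path. This covers every two-agent profile. We do not prove this upper bound for other profiles.

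In Section 6 we give an anonymous, automorphism-invariant two-agent mechanism on regular trees for which the distance grows linearly.

## 2 Related Work

The closest work is [5], which treats deterministic mechanisms in our model. Our proofs do not use its theorems.

Randomized rules under stochastic dominance were characterized by Ehlers, Peters and Storcken [8] on the line, and by Peters, Roy and Sadhukhan [9] on finite trees and other graphs. These works use rich domains of single-peaked preferences. Here each peak has just one preference, which has ties. As observed in [5], this permits more SP mechanisms, so those characterizations do not apply.

A separate literature requires strategyproofness only for expected distance; see [10, 11] for trees. Our constructions also satisfy that weaker requirement.

We borrow four ideas. Lemma 3.1 is the partial group strategyproofness argument of [12]. The example in Section 4 follows the pattern of the Popescu–Rohrlich box [13]. Lemma 5.3 protects a small perturbation by a strictly truthful component, as in [14]. Finally, finiteness of $\sigma$ is a Carleson packing condition, and Lemma 5.4 adapts the usual level-set proof of Carleson's inequality [15, Chapter II].

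## 3 Preliminaries

Let $T=(V,E)$ be an unweighted tree of bounded degree, finite or infinite, with distance $d$. We write $[x,y]$ for the path between $x$ and $y$, and $(x,y)$ for this path without its ends. Let $B(x,r)=\{z:d(x,z)\le r\}$. A *branch* at $s$ is a component of $T-s$. For a directed edge $e=(u,v)$, the *half-tree* $H_e$ consists of the vertices closer to $v$ than to $u$, and
$$H_e^m=\{z\in H_e: d(v,z)\ge m\}.$$

For a profile $a\in V^n$, let $K(a)$ be the smallest subtree containing all agents. Let $Int(a)=\bigcup_{i,j}(a_i,a_j)$ be its interior. A *mechanism* $f$ assigns to each profile a probability distribution $f(a)$ on $V$. The point mass at $x$ is $\delta_x$.

**Definition 3.1 (Strategyproof).** A mechanism $f$ is **strategyproof** (SP) if for all $a,i,a_i'$ and $r\ge0$,
$$f(a)(B(a_i,r))\ \ge\ f(a_i',a_{-i})(B(a_i,r)).$$

Equivalently, truth-telling minimizes the expectation of every bounded nondecreasing function of the distance. For deterministic mechanisms this is the usual notion.

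**Definition 3.2 (Unanimous).** A mechanism $f$ is **unanimous** if $f(x,\dots,x)=\delta_x$ for all $x$.

**Lemma 3.1.** *Let $f$ be SP. If $a'$ differs from $a$ only in reports of agents located at $x$ in $a$, then $f(a)(B(x,r))\ge f(a')(B(x,r))$ for all $r$.*

*Proof.* Starting from $a'$, return these agents to $x$ one at a time, applying SP at each step. ∎

In particular, a deterministic SP mechanism is onto if and only if it is unanimous.

**Lemma 3.2.** *Let $f$ be unanimous and SP. Let $x,y$ be two agent locations in $a$ at maximum distance $D$. Then $f(a)$ is supported on $B(x,D)\cap B(y,D)$.*

*Proof.* We use induction on the number of distinct locations. The case of one location is unanimity. Otherwise obtain $a'$ by moving all agents at $x$ to $y$, and let $x',y'$ be a farthest pair in $a'$. By induction, every $z$ in the support of $f(a')$ is within $d(x',y')$ of both $x'$ and $y'$. The four-point inequality for trees gives
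$$d(x,z)+d(x',y')\le\max\{d(x,x')+d(z,y'),\ d(x,y')+d(z,x')\},$$
so $d(x,z)\le D$. By Lemma 3.1, $f(a)(B(x,D))=1$. The argument for $y$ is symmetric. ∎

## 4 SP Mechanisms That Stay Close to the Agents

We begin by showing that the randomized problem does not reduce to the deterministic one, even on a line.

**Lotteries vs. mixtures.** Take four agents on the path $0,1,2$. Let $L$ and $R$ be the sets of agents at $0$ and at $2$. If either set has at least two members, choose the end with more agents, breaking ties by a fair coin. Otherwise use these probabilities for $(0,1,2)$:

| Profile | Lottery |
|---|---|
| $L=R=\emptyset$ | $(0,1,0)$ |
| $L$ a singleton, $R=\emptyset$ | $(1/2,1/2,0)$ |
| $L=\emptyset$, $R$ a singleton | $(0,1/2,1/2)$ |
| $L=\{2\}$, $R=\{4\}$ | $(1/2,0,1/2)$ |
| any other two singletons | $(1/4,1/2,1/4)$ |

A move to the right never makes $0$ more likely or $2$ less likely. A move to $1$ never makes $1$ less likely. Hence this unanimous mechanism is SP.

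Suppose it were a mixture of deterministic SP mechanisms. Such a mechanism selects $1$ at $(L,R)=(\{i\},\{j\})$ if and only if it does so at both $(\{i\},\emptyset)$ and $(\emptyset,\{j\})$. Call these last two events $A_i$ and $B_j$; each has probability $1/2$. The last row forces $A_2=B_3=A_1=B_4$ almost surely. The fourth row says that $A_2\cap B_4$ is null, a contradiction.

### 4.1 Basic Mechanism Properties

Let $m\ge1$ be an integer.

**Definition 4.1 ($m$-Tree Pareto).** A mechanism is **$m$-tree Pareto** ($m$-TPAR) if, for every $a$, each vertex in the support of $f(a)$ is an agent's location or is within distance $m$ of $Int(a)$.

This implies unanimity. The case $m=1$ is the tree Pareto property of [5].

**Definition 4.2 ($m$-Trajectory Contained).** A mechanism is **$m$-trajectory contained** ($m$-TC) if, for every directed edge $e$, the probability of $H_e^m$ is unchanged whenever an agent moves between two vertices outside $H_e$.

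For a deterministic mechanism, 1-TC says that a facility at least two steps from the agent's trajectory either stays or moves to a sibling. This is the main content of almost trajectory containment in [5].

**Definition 4.3 (Monotone).** A mechanism is **monotone** (MON) if

1. the probability of a vertex does not decrease when an agent moves to it;
2. the probability of $H_e^1$ does not decrease when an agent moves from outside $H_e$ into $H_e$.

**Theorem 4.1.** *A unanimous SP mechanism is $m$-TPAR if and only if it is $m$-TC.*

**Theorem 4.2.** *A unanimous mechanism is SP and 1-TPAR if and only if it is MON and 1-TC.*

The difficulty is that an agent's incentives control only the total probability at each distance from her. Her move could push mass outward in one branch and pull it inward in another. We exclude this by combining the constraints from all leaves of $K(a)$.

**A uniqueness lemma.**

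**Lemma 4.3.** *Let $K$ be a finite tree. Suppose each directed edge $(u,v)$ carries a real number $\psi_{uv}$ and a real polynomial $\Psi_{uv}(X)$, with*
$$\Psi_{uv}=\psi_{uv}+X\sum_{w}\Psi_{vw},\tag{1}$$
*where $w$ ranges over the neighbors of $v$ in $K$ other than $u$. If $\Psi_{uv}=0$ whenever $u$ is a leaf, then every $\psi_{uv}$ is zero.*

*Proof.* Put $\deg0=-\infty$. We claim that for every directed edge,
$$\Psi_{uv}=0\quad\text{or}\quad\deg\Psi_{uv}<\deg\Psi_{vu}.\tag{2}$$
Applied to both directions of an edge, this forces both polynomials to vanish, and with them their constant terms.

We prove (2) by induction on the number of vertices on $u$'s side of the edge. It holds if $u$ is a leaf. Otherwise let $w_1,\dots,w_k$ be the other neighbors of $u$, and put
$$Y=\sum_j\Psi_{uw_j},\qquad Z=Y+\Psi_{uv}.$$
By (1), $\Psi_{w_ju}=\psi_{w_ju}+X(Z-\Psi_{uw_j})$. The induction hypothesis for $(w_j,u)$ shows that $Z-\Psi_{uw_j}$ is zero or has smaller degree than $\Psi_{uw_j}$.

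If $Z=0$, it follows that every $\Psi_{uw_j}$ vanishes, so $\Psi_{uv}=0$. Otherwise every $\Psi_{uw_j}$ has the same leading term as $Z$. Then $\deg Y=\deg Z$, and
$$\deg\Psi_{uv}=\deg(Z-Y)\le\deg Y<\deg(\psi_{vu}+XY)=\deg\Psi_{vu}.\qquad∎$$

**TPAR and TC.** For $e=(u,v)$, let $a^e$ be obtained from $a$ by moving every agent outside $H_e$ to $u$. Then $m$-TC is equivalent to the identity $f(a)(H_e^m)=f(a^e)(H_e^m)$ for all $a,e$.

**Lemma 4.4.** *Every SP and $m$-TPAR mechanism is $m$-TC.*

*Proof.* Put $\psi_e=f(a)(H_e^m)-f(a^e)(H_e^m)$. We prove that all $\psi_e$ vanish, by induction on the size of $K=K(a)$.

Suppose that $e$ is not an edge of $K$. If all agents are in $H_e$, then $a^e=a$. Otherwise none is, and both probabilities vanish by $m$-TPAR. Thus $\psi_e=0$. This also settles the case in which $K$ is a single vertex.

For a directed edge $(u,v)$ of $K$, define
$$\Psi_{uv}=\sum_{e'}\psi_{e'}X^{d(v,v')},$$
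summing over the directed edges $e'=(u',v')$ with $H_{e'}\subseteq H_{uv}$. Only edges of $K$ contribute, and (1) holds. By Lemma 4.3, it suffices to show that $\Psi_{uv}=0$ when $u$ is a leaf of $K$.

The constant term vanishes because $a^{uv}=a$. Fix $r\ge1$, and obtain $a'$ by moving the agents at $u$ to $v$. By $m$-TPAR, every vertex outside $H_{uv}$ in the support of $f(a)$ or $f(a')$ is within distance $m$ of $v$. On these supports, $H_{uv}^{r+m}$ is therefore the complement of both $B(u,r+m)$ and $B(v,r+m-1)$. Lemma 3.1, applied in both directions, gives
$$f(a)(H_{uv}^{r+m})=f(a')(H_{uv}^{r+m}).\tag{3}$$

The set $H_{uv}^{r+m}$ is the disjoint union of the sets $H_{e'}^m$ over the edges $e'$ in the coefficient of $X^r$. For these edges $(a')^{e'}=a^{e'}$. Since $K(a')$ is smaller than $K$, induction gives $f(a')(H_{e'}^m)=f(a^{e'})(H_{e'}^m)$. Hence (3) says that this coefficient is zero. ∎

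**Lemma 4.5.** *Every unanimous, SP and $m$-TC mechanism is $m$-TPAR.*

*Proof.* If $K(a)$ has at most two vertices, Lemma 3.2 confines the support to $K(a)$. Otherwise $Int(a)$ is a nonempty subtree. Let $d(z,Int(a))>m$, and let $e=(u,v)$ be the first edge on the path from $Int(a)$ to $z$. Then $z\in H_e^m$, and any agent in $H_e$ is at $v$. All agents of $a^e$ are thus in $\{u,v\}$, and so is the support of $f(a^e)$. Therefore $f(a)(H_e^m)=f(a^e)(H_e^m)=0$. ∎

Theorem 4.1 follows from Lemmas 4.4 and 4.5.

### 4.2 Our Characterization

*Proof of Theorem 4.2.* Suppose that $f$ is MON and 1-TC. The SP inequality for $r=0$ is the first part of MON. For $r\ge1$, the complement of $B(a_i,r)$ is the disjoint union of the sets $H^1_{uv}$ with $d(a_i,u)=r-1$ and $d(a_i,v)=r$. Agent $i$ is outside each $H_{uv}$, so no misreport lowers the probability of any of these sets. Thus $f$ is SP, and it is 1-TPAR by Lemma 4.5.

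Conversely, suppose that $f$ is SP and 1-TPAR. It is 1-TC by Lemma 4.4, and SP gives the first part of MON. Now let an agent move from outside $H_{uv}$ into it. By 1-TC we may assume that she starts at $u$. By SP, the probability of
$$V\setminus B(u,1)=\bigsqcup_{w:\,d(u,w)=1}H_{uw}^1$$
does not decrease. By 1-TC, the terms with $w\ne v$ keep their probabilities. Hence the probability of $H_{uv}^1$ does not decrease. ∎

## 5 SP Mechanisms That Leave the Agents

Every deterministic unanimous SP mechanism is 1-TPAR [5]. For randomized mechanisms, the distance from $K(a)$ is governed by two parameters of the tree.

**Definition 5.1 (Tripod Size).** Let $\tau(s)$ be the supremum of the integers $k\ge1$ such that three branches at $s$ each contain a vertex at distance $k$ from $s$. Put $\tau(s)=0$ if there is no such $k$. The **tripod size** of $T$ is $\tau(T)=\sup_s\tau(s)$.

The trees with $\tau(T)\le1$ are the *caterpillars*: paths, possibly infinite, with leaves attached.

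**Definition 5.2 (Average Tripod Size).** For a path $[x,y]$ and a vertex $s$ on it, put
$$\ell_s=\min\{\tau(s),d(s,x),d(s,y)\}.$$
The **average tripod size** of $T$ is
$$\sigma(T)=\sup_{x\ne y}\ \frac1{d(x,y)}\sum_{s\in[x,y]}\ell_s.$$

**Theorem 5.1.** *For $n\ge2$ and $m\ge1$, the following are equivalent:*

1. *Every unanimous SP $n$-agent mechanism on $T$ is $m$-TPAR.*
2. *Every such mechanism is $m$-TC.*
3. $\tau(T)\le m$.

*In particular, MON and 1-TC characterize SP among all unanimous mechanisms on $T$ if and only if $T$ is a caterpillar.*

Let $W_n(T)$ be the supremum of the expected distance from the facility to $K(a)$. The supremum is over unanimous SP $n$-agent mechanisms and over profiles for which $K(a)$ is a path.

**Theorem 5.2.** *There is an absolute constant $c$ such that for all $T$ and $n\ge2$,*
$$\frac{\sigma(T)}{24}\ \le\ W_n(T)\ \le\ c\,\sigma(T)\log(2+\sigma(T)).$$
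*In particular, $W_n(T)$ is finite if and only if $\sigma(T)$ is finite.*

For example, a tree with $k$ vertices of degree at least three has $\sigma\le k/2$. Subdividing its edges can make $\tau$ arbitrarily large while $W_n$ stays bounded. For a contrasting example, attach to each vertex $s\ge1$ of the ray $0,1,2,\dots$ a path whose length is the largest power of two dividing $s$. The average along $[0,2^k]$ is $k/2$, so $W_n=\infty$.

### 5.1 The Lower Bounds

**Lemma 5.3.** *Let $P=[x_0,y_0]$ have $L\ge3$ vertices, and define $\ell_s$ with respect to $P$. There is a unanimous SP two-agent mechanism with the following property. For every $s\in P$ with $\ell_s\ge1$, the lottery $f(x_0,y_0)$ gives probability $1/(16L)$ to a vertex at distance $\ell_s$ from $P$ whose nearest vertex on $P$ is $s$.*

*Proof.* We perturb a mixture of generalized medians.

*The mixture.* Let $\pi(x)$ be the vertex of $B(o,\rho)$ nearest to $x$, and let $\operatorname{med}$ denote the median of three vertices. Put
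$$b_{o,\rho}(x,y)=\tfrac12\delta_{\operatorname{med}(x,y,\pi(x))}+\tfrac12\delta_{\operatorname{med}(x,y,\pi(y))}.$$
Whether either median lies in a given half-tree is a nondecreasing function of the set of agents in that half-tree. The complement of a ball is a disjoint union of half-trees avoiding its center, so $b_{o,\rho}$ is SP. It is supported on $[x,y]$. Any $p\in[x,y]$ with $d(o,p)=\rho$ equals $\pi(x)$ or $\pi(y)$, and so receives probability at least $1/2$.

*The perturbation.* Suppose that $s\in P\cap(x,y)$ and $\ell_s\ge1$. Put $k=\min\{\ell_s,d(s,x),d(s,y)\}$. Let $x_s,y_s,z_s$ be vertices at distance $k$ from $s$, on $[s,x]$, on $[s,y]$, and in a third branch, respectively. The last exists because $k\le\tau(s)$. Define
$$\mu_s(x,y)=\delta_{z_s}+\delta_s-\delta_{x_s}-\delta_{y_s}.$$
In all other cases put $\mu_s(x,y)=0$. The mechanism is
$$f(x,y)=\frac{\delta_x+\delta_y}{4}+\frac1{4L}\sum_{\rho=0}^{L-1}b_{x_0,\rho}(x,y)+\frac1{4L}\sum_{s\in P}b_{s,\ell_s}(x,y)+\frac1{16L}\sum_{s\in P}\mu_s(x,y).$$
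It has total mass one, is unanimous, and has the required atoms at $(x_0,y_0)$.

*Nonnegativity.* Each negative atom has weight $1/(16L)$. There are three kinds.

- Those at $x$ total at most $1/16$, as do those at $y$. The first term covers them.
- An atom of $\mu_s$ at distance $\ell_s$ from $s$ is covered by the term $b_{s,\ell_s}$.
- For any other atom of $\mu_s$, say at $p$, the vertex $s$ is the midpoint of $[p,y]$ or of $[x,p]$. So $p$ carries at most two such atoms. Since $d(x_0,p)\le d(x_0,s)+\ell_s\le L-1$, the second term gives $p$ weight at least $1/(8L)$.

*Strategyproofness.* Let the agent at $x$ report $x'$, and let $B=B(x,r)$. The other agent is symmetric. None of the first three terms gains mass on $B$. If $x'\notin B$, the first term loses $1/4$, while the last gains at most $4L/(16L)=1/4$.

Suppose that $x'\in B$. We show that $\mu_s(x',y)(B)\le\mu_s(x,y)(B)$ for each $s$ with $\ell_s\ge1$.

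1. *$s\notin B$.* Then $B$ lies in one branch at $s$. If $y$ is in this branch or equals $s$, both measures vanish. Otherwise, the only atoms that can lie in $B$ are $x_s$ and $x'_s$, respectively. The vertex $q$ of $B$ nearest to $s$ lies on both $[s,x]$ and $[s,x']$. Each of the two atoms is therefore in $B$ exactly when $\min\{\ell_s,d(s,y)\}\ge d(s,q)$, and we have equality.

2. *$s\in B$.* If $s\in(x,y)$, then $x_s\in B$, while $y_s$ and $z_s$ are equally far from $x$. So in all cases $\mu_s(x,y)(B)=0$. Now consider the atoms $s,x'_s,y'_s,z'_s$ of $\mu_s(x',y)$, if it is nonzero, and their parameter $k'$. Both $s$ and $x'_s$ lie in $B$. One of $x'_s,z'_s$ is at distance $d(x,s)+k'$ from $x$. Hence $z'_s\in B$ implies $r\ge d(x,s)+k'$, and thus $y'_s\in B$. Therefore $\mu_s(x',y)(B)\le0$. ∎

For $n>2$, let the mechanism ignore the other agents, and place them at $x_0$. The expected distance from $P$ is then $\sum_s\ell_s/(16L)$. Since $L\le\frac32d(x_0,y_0)$, this proves the lower bound in Theorem 5.2.

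*Proof of Theorem 5.1.* The first two statements are equivalent by Theorem 4.1. If $\tau(s)>m$, apply Lemma 5.3 with $x_0,y_0$ at distance $m+1$ from $s$ in different branches. The resulting mechanism is not $m$-TPAR.

Conversely, suppose that $\tau(T)\le m$. Let $x,y$ be a farthest pair of agents, and let $z$ be in the support of $f(a)$. Let $s$ be the vertex of $[x,y]$ nearest to $z$, and put $h=d(s,z)$. Lemma 3.2 gives $h\le\min\{d(s,x),d(s,y)\}$. If $h=0$, then $z$ is an agent's location or is in $Int(a)$. Otherwise $s\in Int(a)$ and $h\le\tau(s)\le m$.

The last assertion follows from Theorem 4.2. ∎

### 5.2 The Upper Bound on the Expected Distance

Write $\sigma=\sigma(T)$, and assume it is finite. If $\sigma=0$, then $T$ is a line and the distance is zero by Lemma 3.2. Otherwise $\sigma\ge1/2$.

Label the path $K(a)$ by $0,\dots,D$, and define $\ell_s$ with respect to it. We may assume $D\ge3$, since otherwise the distance is at most one. Intervals below are sets of integers, and $\|F\|=\sum_{p=0}^DF(p)$. We use $\sigma$ through the following immediate consequence of its definition.

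> **(P)** Suppose distinct vertices $s$ are given integers $1\le k_s\le\ell_s$, and all intervals $[s-k_s,s+k_s]$ lie in a subpath of length $\lambda$. Then $\sum_sk_s\le\sigma\lambda$.

**A packing inequality.**

**Lemma 5.4.** *For nonnegative functions $F,G$ on $[0,D]$ and $M\ge2$,*
$$\sum_s\sum_{k=1}^{\ell_s}\min\Big\{F(s+k),\ \min_{[s,s+k]}G\Big\}\le4\sigma\Big(\frac{\|G\|}M+2\|F\|\ln M\Big).$$

*Proof.* Fix $\theta>0$, and put $F_\theta=\{F>\theta\}$ and $G_\theta=\{G>\theta\}$. For each $s$, take the longest interval $I_s=[s,s+k_s]\subseteq G_\theta$ with $1\le k_s\le\ell_s$, if one exists. The number of summands exceeding $\theta$ is at most
$$\sum_s|F_\theta\cap I_s|=\int_0^1\ \sum_{s:\,|F_\theta\cap I_s|>\alpha|I_s|}|I_s|\ d\alpha.\tag{4}$$

Every subfamily of the $I_s$ satisfies $\sum|I_s|\le4\sigma|\bigcup I_s|$. Indeed, consider a maximal run of $\lambda$ consecutive integers in its union. The corresponding intervals $[s-k_s,s+k_s]$ lie in a subpath of length at most $2\lambda$. Now apply (P) and $|I_s|\le2k_s$.

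For the subfamily in the integrand of (4), the union lies in $G_\theta$. Its size is also at most $2|F_\theta|/\alpha$, because a minimal subcover by intervals covers each point at most twice. Use the first bound for $\alpha\le1/M$ and the second for $\alpha>1/M$. Then (4) is at most $4\sigma(|G_\theta|/M+2|F_\theta|\ln M)$. Integrating over $\theta$ proves the lemma. ∎

**Two conservation laws.** For a vertex $z$, let $s(z)$ be the nearest vertex of the path, and let $h(z)$ be its distance from $z$. Put $z^\pm=s(z)\pm h(z)$.

For $0\le i\le j\le D$, let $P_{ij}$ be the lottery obtained when every agent moves to her nearest vertex in $[i,j]$. By Lemma 3.2, every $z$ in its support satisfies
$$i\le z^-\le z^+\le j,\qquad h(z)\le\ell_{s(z)}.\tag{5}$$

**Lemma 5.5.** *For fixed $j$ and $t$, the probability $P_{ij}(z^+>t)$ is the same for all $i\le t-1$. For fixed $i$ and $t$, the probability $P_{ij}(z^->t)$ is the same for all $j\ge t+2$.*

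*Proof.* Let $i+1\le\min\{t-1,j\}$. Passing from $P_{ij}$ to $P_{i+1,j}$ moves the agents at $i$ to $i+1$. By (5), every vertex in either support is $i$ itself or has $s(z)\ge i+1$. On such vertices, $\{z^+>t\}$ is the complement of both $B(i,t-i)$ and $B(i+1,t-i-1)$. Apply Lemma 3.1 in both directions. The second statement follows by reversing the path. ∎

For $i\le t-1$ and $j\ge t+2$, call these two probabilities $A_j(t)$ and $C_i(t)$. Define
$$w_t(i,j)=P_{ij}(z^-\le t<z^+)=A_j(t)-C_i(t).$$
This is a function of $j$ minus a function of $i$, and $w_t(t-1,t+2)\ge0$. Hence
$$w_t(i,j)\le w_t(t-1,j)+w_t(i,t+2).\tag{6}$$

For $1\le t\le D-2$, put
$$A(t)=\max_{j\ge t+2}A_j(t),\qquad C(t)=\min_{i\le t-1}C_i(t),\qquad\Gamma(t)=A(t)-C(t).$$
Each $A_j$ and $C_i$ is nonincreasing. As $t$ grows, the range of $j$ shrinks and the range of $i$ grows, so $A$ and $C$ are nonincreasing too. Extend all three functions by their end values outside $[1,D-2]$. Since $0\le w_t(i,j)\le\Gamma(t)$ and $z^+-z^-=2h(z)$,
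$$2\,\mathbb E_{f(a)}[h(z)]\le2+\|\Gamma\|.$$
The next lemma therefore completes the proof of Theorem 5.2.

**Bounding $\Gamma$.** An outcome counted by $w_t(t-1,j)$ has $z^-\in\{t-1,t\}$. Thus $z^+$ is, up to one step, the mirror image of $t$ in $s(z)$. We bound its probability both by the mass available at this mirror image and by $\Gamma$ itself.

**Lemma 5.6.** $\|\Gamma\|=O(\sigma\log(2+\sigma))$.

*Proof.* Fix an integer $M\ge2$. All implied constants are absolute.

*Step 1: blocks.* Cut $[1,D-2]$ into blocks of $M$ consecutive integers, leaving fewer than $M$ over. For a block $Q=[t_0,t_1]$, choose $i_Q$ attaining $C(t_0)$ and $j_Q$ attaining $A(t_1)$. For $t\in Q$,
$$w_t(i_Q,j_Q)\ge A(t_1)-C(t_0).$$
The right side falls short of $\Gamma(t)$ by at most the combined decrease of $A$ and $C$ across $Q$. These decreases sum to at most $2$ over all blocks. By (6),
$$\|\Gamma\|\le O(M)+S+S',\tag{7}$$
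where
$$S=\sum_Q\sum_{t\in Q}w_t(t-1,j_Q),\qquad S'=\sum_Q\sum_{t\in Q}w_t(i_Q,t+2).$$
We bound $S$. The same bound for $S'$ follows by reversing the path.

*Step 2: individual terms.* Fix $Q$ and write $j=j_Q$. By (5), its contribution to $S$ is the sum of the terms
$$g(t,s,h)=P_{t-1,j}\big(s(z)=s,\ h(z)=h\big),$$
where $t\in Q$, $1\le h\le\ell_s$ and $s-h\in\{t-1,t\}$. Call $p=s+h$ the *endpoint* of the term. A nonzero term has $t+1\le p\le j$, and satisfies
$$g(t,s,h)\le P_{0j}(z^+=p),\tag{8}$$
$$g(t,s,h)\le\Gamma(t')\quad\text{for }t\le t'\le\max\{t,p-2\}.\tag{9}$$
Inequality (8) follows from Lemma 5.5. For (9), note that $t'\le j-2$ and that the event in question is counted by $w_{t'}(t-1,j)$.

Put $U(p)=A(p-10M)-C(p+10M)$. Monotonicity of $A$ and $C$ gives
$$\|U\|\le\|\Gamma\|+20M.\tag{10}$$
Let $\gamma_Q(p)$ be the largest term from $Q$ with endpoint $p$, or zero if there is none. For every $p_0\in[0,D]$,
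$$\sum_{|p-p_0|\le7M}\gamma_Q(p)\le3U(p_0).\tag{11}$$
Indeed, let $[p_1,p_2]$ be the part of this range inside $[2,j-2]$, if it is nonempty. By (8), it contributes at most
$$A_j(p_1-1)-A_j(p_2)\le A(p_1-1)-C(p_2)\le U(p_0).$$
The only other endpoints are $j-1$ and $j$. Each contributes at most $U(p_0)$, by (9) with $t'=\max\{t,p-2\}\in\{p-2,p-1\}$.

*Step 3: terms with $h\le3M$.* Fix an endpoint $p$. By (P), at most $4\sigma$ integers $h\in[2^r,2^{r+1})$ satisfy $h\le\ell_{p-h}$, since the intervals $[p-2h,p]$ lie in a subpath of length at most $2^{r+2}$. Each pair $(s,h)$ occurs for at most two values of $t$. So $O(\sigma\log M)$ of the present terms have endpoint $p$.

Their endpoints all lie within $7M$ of every point of $Q$. By (11), their sum is $O(\sigma\log M)\min_QU$. Over all blocks they contribute $O(\sigma\log M)\,\|U\|/M$.

*Step 4: terms with $h>3M$.* Fix $s$ and a block $Q=[t_0,t_1]$ for which such a term exists. Let $S_{s,Q}$ be the sum of these terms, and put $\kappa=s-t_1-2$. There are at most $2M$ terms, and each has $\kappa+2\le h\le\kappa+M+2$. In particular, $M\le\kappa\le\ell_s$.

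Take any $k$ with $\kappa-M<k\le\kappa$. Every endpoint is within $7M$ of $s+k$ and occurs at most twice, so (11) gives $S_{s,Q}\le6U(s+k)$. Also $[s,s+k]\subseteq[t,p-2]$ for each term, so (9) gives $S_{s,Q}\le2M\min_{[s,s+k]}\Gamma$. Averaging over $k$,
$$S_{s,Q}\le6\sum_{k=\kappa-M+1}^{\kappa}\min\Big\{\frac{U(s+k)}M,\ \min_{[s,s+k]}\Gamma\Big\}.$$
For fixed $s$, different blocks give disjoint ranges of $k$. Lemma 5.4, with $F=U/M$ and $G=\Gamma$, now bounds the total by $O(\sigma)(\|\Gamma\|+\|U\|\log M)/M$.

*Step 5: choice of $M$.* Combining Steps 3 and 4 with (7) and (10),
$$\|\Gamma\|\le O(M)+O(\sigma\log M)\Big(1+\frac{\|\Gamma\|}M\Big).$$
Take $M=\lceil c'\sigma\log(2+\sigma)\rceil$ for a sufficiently large absolute constant $c'$. The coefficient of $\|\Gamma\|$ on the right is then at most $1/2$. Since $\|\Gamma\|$ is finite, the lemma follows. ∎

## 6 Automorphism-Invariant Mechanisms

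On the infinite line, symmetry removes the slack: deterministic, onto, anonymous and shift-invariant SP mechanisms are order statistics [5]. For randomized mechanisms on regular trees, even the full symmetry group does not remove it.

**Definition 6.1 (Symmetric).** A mechanism is **symmetric** if it is unchanged by permutations of the agents and commutes with every automorphism of $T$.

**Theorem 6.1.** *Let $T$ be the infinite $\Delta$-regular tree, $\Delta\ge3$. There is a symmetric, unanimous, SP two-agent mechanism that, at every profile $(x,y)$, places the facility at distance at least $d(x,y)/2-1$ from $[x,y]$ with probability at least $1-2/\Delta$.*

*Proof.* If $x=y$, output $x$. Otherwise choose one of the two color classes of $T$ uniformly at random. Let $\hat x=x$ if $x$ is in this class, and otherwise let $\hat x$ be the neighbor of $x$ toward $y$. Define $\hat y$ likewise. Then $d(\hat x,\hat y)=2\rho$ for an integer $\rho\ge d(x,y)/2-1$. Let $o$ be the midpoint of $[\hat x,\hat y]$.

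If $\rho=0$, output $o$. Otherwise choose a branch at $o$ uniformly. If it contains $\hat x$ or $\hat y$, output that vertex. If not, output a uniformly random vertex of the branch at distance $\rho$ from $o$. Symmetry, unanimity and the distance bound are immediate.

For SP, fix the color class and let $x\ne y$. Put $R=d(x,\hat y)\le d(x,y)$. A truthful agent at $x$ obtains $\hat x$ with probability at least $1/\Delta$, and otherwise a vertex at distance $R$. It suffices to show that a lie never gives a distance below $d(x,\hat x)$, and gives a distance below $R$ with probability at most $1/\Delta$.

Both statements are clear for the report $y$. Any other report gives an outcome in the chosen class, and $\hat x$ is a nearest vertex of that class to $x$. This proves the first statement. Let $\hat y',o',\rho'$ be the quantities defined by the lie. Then $d(x,\hat y')\ge R$. If $\rho'=0$, the outcome is $\hat y'$. Otherwise at least $\Delta-1$ branches at $o'$ avoid $x$, and an outcome in any of them is at distance
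$$d(x,o')+\rho'\ge d(x,\hat y')\ge R.\qquad∎$$

## 7 Conclusion and Open Questions

For deterministic onto SP mechanisms, passing from continuous to discrete trees introduces one step of slack. For unanimous randomized mechanisms, the slack is governed by the tripod size of the tree and can be unbounded. The tree Pareto property and trajectory containment hold or fail together. When they hold with one step of slack, a characterization like that of [5] remains valid.

The main remaining question is whether $\sigma(T)<\infty$ bounds the expected distance when $K(a)$ is not a path. The lower bound applies there too. Our upper bound, however, uses that no probability lies behind an extreme agent, which can fail when $K(a)$ branches. We also do not know whether the logarithm in Theorem 5.2 is needed.
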